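# Do Adaptively Thresholded Clusters Localise Activation? A Percolation Transition in All-resolutions Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive cluster thresholding (Chen et al., 2022) reports the maximal supra-threshold clusters whose true discovery proportion (TDP) is at least $\gamma$ with confidence $1-\alpha$. A high $\gamma$ is read as good spatial localisation. We ask where the inactive voxels of these clusters lie. For two- and three-dimensional images with $m\to\infty$ voxels, face connectivity, independent $p$-values and a homogeneous signal on a fixed fraction of the image, the answer changes abruptly at an explicit threshold $\gamma_c$. Above it, clusters that contain signal stay within distance $O(\log m)$ of the active set. Below it, a single cluster comes within distance $O(\log m)$ of every voxel of the image. For Gaussian signals $\gamma_c$ tends to one as the signal grows, so every fixed $\gamma<1$ eventually fails. In three dimensions, the behaviour above $\gamma_c$ and this limit use a recent preprint showing that critical site percolation has no infinite cluster. We then propose a different query on the same data structure. It keeps the TDP guarantee and, on any graph under positive regression dependence, bounds the expected sum of the clusters' false discovery proportions by $(1-\gamma)\alpha$. In the independent model, at the usual levels $\alpha$, it recovers sufficiently strong box-shaped signals to within $O(\log m)$, the best order possible for supra-threshold clusters.

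## 1 Introduction

A significant cluster in a brain image need not contain more than one active voxel. All-resolutions Inference (ARI; Rosenblatt et al., 2018) responds to this problem by bounding the TDP of all voxel sets at once. Chen et al. (2022) turned these bounds into a way of finding clusters: the user names a TDP threshold $\gamma$, and each cluster receives the most lenient cluster-forming threshold (CFT) at which its bound reaches $\gamma$. They suggest reading bounds of 40%, 70% and 90% as weak, moderate and strong localisation. Related work has developed other bounds (Blain et al., 2022; Andreella et al., 2023; Goeman et al., 2023), compared them empirically (Peyrouset et al., 2025), and reused the underlying data structure (Chen et al., 2026).

A TDP bound limits the number of inactive voxels in a cluster, but not their position. It is well known that strong signals leave room for false rejections under a proportional error criterion (Finner and Roters, 2001). Since a cluster is connected, one might expect its inactive voxels to form a rim around the signal, which becomes thin as $\gamma$ approaches one.

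In this paper we show that they can instead form a sparse network through the entire image, and we find the exact value of $\gamma$ at which this happens in a model with independent noise. Stronger signal pushes that value towards one. There are even signals for which no choice of $\gamma$, before or after seeing the data, isolates a single active region. We also give a simple alternative query that does isolate these regions, and that has an additional finite-sample error guarantee.

The closest earlier results are those of Goeman et al. (2019), who found the limit of ARI's bound in a mixture model without spatial selection, and of Arias-Castro and Grimmett (2013), who used percolation to study tests based on supra-threshold clusters. The latter work concerns the detection of signal. To our knowledge, the geometry of clusters selected by their TDP has not been analysed before.

Section 2 collects the background. The main results are in Section 3, and Section 4 applies them to Gaussian signals. The theorems are proved in the Appendix.

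## 2 All-resolutions Inference and percolation

### 2.1 Theory of adaptive thresholding

Let $G=(V,E)$ be a graph on $m$ voxels with $p$-values $p_v$, and let $T\subseteq V$ be the set of inactive voxels. The TDP of a non-empty $S\subseteq V$ is $\pi(S)=|S\setminus T|/|S|$. Fix $\alpha\in(0,1)$. ARI's bound is $q(S)=d(S)/|S|$, where

$$d(S)=\max_{j\ge1}\bigl(|\{v\in S: hp_v\le j\alpha\}|-j+1\bigr),$$

$$h=\max\{i\in\{0,\dots,m\}: ip_{(m-i+j)}>j\alpha\text{ for }j=1,\dots,i\}.$$

Under the Simes inequality, $\pi(S)\ge q(S)$ for all $S$ with probability at least $1-\alpha$ (Goeman et al., 2019). Write $N_S(t)=|\{v\in S:p_v\le t\}|$. Taking $j=\max\{1,\lceil ht/\alpha\rceil\}$ for the first inequality and $t=\min\{1,j\alpha/h\}$ for the second gives

$$0\le d(S)-\max_{0\le t\le1}\{N_S(t)-ht/\alpha\}\le1. \tag{1}$$

A *cluster* is a non-empty connected set. The *$\theta$-supra-threshold clusters* are the components of $\{v:p_v\le\theta\}$. Any two supra-threshold clusters are nested or disjoint, and Chen et al. (2022) store them as subtrees of a forest $\mathcal F$. We put $\theta(S)=\max_{v\in S}p_v$. Their algorithm answers the following query.

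**Query 1.** Given $\gamma\in[0,1]$, report the supra-threshold clusters that are maximal under inclusion subject to $q(S)\ge\gamma$.

### 2.2 Current results on site percolation

Let $D\in\{2,3\}$ and join the nearest neighbours of $\mathbb Z^D$, which corresponds to face connectivity. Distances are in the maximum norm. Let each site be open independently with probability $u$, and let $\Theta(u)$ be the probability that the origin lies in an infinite open component. The critical value $\theta_c=\inf\{u:\Theta(u)>0\}$ lies in $[1/5,1)$. Numerically it is about $0.59$ for $D=2$ and $0.31$ for $D=3$. We use four results.

- **(P1)** If $u<\theta_c$, the probability that an open path joins the origin to distance $k$ decays exponentially in $k$ (Menshikov, 1986; Aizenman and Barsky, 1987).
- **(P2)** Let $u>\theta_c$ and $\varepsilon\in(0,1/2)$. Except with probability exponentially small in $k$, the open sites of a cube of side $k$ have exactly one component with more than $\varepsilon\Theta(u)k^D$ sites, and it has at least $(1-\varepsilon)\Theta(u)k^D$ sites (Penrose and Pisztora, 1996).
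- **(P3)** The restriction of $\Theta$ to $[\theta_c,1]$ is continuous (van den Berg and Keane, 1984; Aizenman et al., 1987).
- **(P4)** $\Theta(\theta_c)=0$.

For $D=2$, (P4) is due to Russo (1981). For $D=3$ it was a long-standing conjecture, proved in the preprint of OpenAI (2026); see also Kozma and Nitzan (2024). Theorems 1(a), 2, 3 and 4 do not use (P4).

## 3 Localisation by adaptive thresholding

Our main setting, the *independent model*, is as follows. The image is $V=\{1,\dots,n\}^D$ with face connectivity, so $m=n^D$. The active voxels are $A_n=\{v\in V:v/n\in A\}$, where $A\subset[0,1]^D$ is a closed set of volume $a\in(0,1)$ whose boundary has volume zero. The $p$-values are independent. They are uniform outside $A_n$, and on $A_n$ they have a continuous distribution function $F$ with $F(0)=0$ and $F(t)\ge t$ on $[0,1]$.

"With high probability" means with probability tending to one as $n\to\infty$. The positive constants $c$ and $C$ may depend on everything except $n$.

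### 3.1 Finding the critical TDP threshold

Put $\bar F(t)=aF(t)+(1-a)t$ and

$$\lambda=\frac1\alpha\,\inf_{0\le s<1}\frac{1-\bar F(\alpha s)}{1-s},$$

so that $(1-a)(1-\alpha)\le\alpha\lambda\le1$. A large $\theta$-supra-threshold cluster with $xm$ active and $ym$ inactive voxels turns out to have a TDP bound close to

$$\Psi(x,y,\theta)=\frac1{x+y}\max_{0\le t\le\theta}\Bigl\{x\frac{F(t)}{F(\theta)}+y\frac t\theta-\lambda t\Bigr\}.$$

For $\theta>\theta_c$ there is only one large cluster, and its composition is given by

$$x_\theta=a\,\Theta(F(\theta)),\qquad y_\theta=(1-a)\,\Theta(\theta).$$

We therefore define

$$Q(\theta)=\Psi(x_\theta,y_\theta,\theta),\qquad \gamma_c=\sup_{\theta_c<\theta\le1}Q(\theta).$$

This number depends on $A$ only through its volume.

**Theorem 1.** *Consider the independent model and fix $\gamma'\in(0,1)$.*

*(a) If $\gamma'<\gamma_c$, then with high probability the following holds for all $\gamma\le\gamma'$. One cluster reported by Query 1 comes within distance $C\log m$ of every voxel of $V$ and contains at least $cm$ inactive voxels. All other reported clusters have fewer than $2\log m$ voxels.*

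*(b) If $\gamma'>\gamma_c$, then with high probability the following holds for all $\gamma\ge\gamma'$. Every cluster reported by Query 1 that contains an active voxel lies entirely within distance $C\log m$ of $A_n$.*

We call the large cluster in (a) *spanning*. It is formed at a CFT above $\theta_c$, which in three dimensions admits one-sided $z$-scores as low as about $0.5$. In (b), ARI ensures that with probability at least $1-\alpha$ all reported clusters contain an active voxel.

The mechanism is that just above $\theta_c$ the noise connects all parts of the image, while by (P4) it uses an arbitrarily small fraction of the voxels to do so. Spanning the image thus costs almost no TDP. If $F(\theta_c)>\theta_c$, letting $\theta\downarrow\theta_c$ gives

$$\gamma_c\ \ge\ \Psi(x_{\theta_c},0,\theta_c)\ \ge\ \max_{0\le t\le\theta_c}\Bigl\{F(t)-\frac{t}{\alpha a\,\Theta(F(\theta_c))}\Bigr\}. \tag{2}$$

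*Remark.* A more powerful bound does not help, since increasing $q$ can only enlarge the spanning cluster. Suppose even that Query 1 used the true TDP. By Lemma 5 in the Appendix, the large cluster at $\theta>\theta_c$ has limiting TDP $x_\theta/(x_\theta+y_\theta)$. If $F(\theta_c)>\theta_c$, this tends to one as $\theta\downarrow\theta_c$, so a spanning cluster would be reported for every fixed $\gamma<1$.

### 3.2 Allowing for smooth noise and other connectivities

Brain images are smoothed, and Chen et al. (2022) use edge connectivity in their applications. A weaker form of the failure can be proved in that setting without any of (P1)–(P4). A random field is *$\ell$-dependent* if its restrictions to sets at distance more than $\ell$ are independent. An example is white noise smoothed with a kernel of bounded support.

**Theorem 2.** *Give $V$ face, edge or vertex connectivity, and let $A\subset(0,1)^D$ be a closed box of positive volume. Suppose that the inactive $p$-values are the restriction of a fixed stationary $\ell$-dependent field on $\mathbb Z^D$ with uniform marginals, and that $\max_{v\in A_n}p_v\to0$ in probability. For every $\gamma<1$ and $\varepsilon>0$ there is an $\eta>0$ such that, for large $n$ and with probability at least $1-\varepsilon$, Query 1 reports a cluster containing both $A_n$ and a voxel at distance at least $\eta n$ from $A_n$.*

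Here and below, boxes are axis-parallel. The error in Theorem 2 is proportional to the width of the image, even if every active $p$-value is zero.

### 3.3 Querying for self-consistent clusters

Query 1 lets the small $p$-values in a cluster pay for arbitrarily large ones. We remove this possibility by asking the largest $p$-value to certify the bound. Put $\beta=(1-\gamma)\alpha$. Borrowing a term from Blanchard and Roquain (2008), we call a cluster $S$ *self-consistent* if

$$\max_{v\in S}p_v\le\beta|S|/m.$$

**Query 2.** Given $\gamma\in(0,1)$, report all maximal self-consistent clusters.

Maximality here is among all connected sets. On a complete graph Query 2 is the procedure of Benjamini and Hochberg (1995) at level $\beta$, and on an edgeless graph it is Bonferroni's. Nguyen and Fithian (2025) use a related construction, with independent sets of a dependency graph, to control the overall false discovery rate.

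We say that the $p$-values are *PRDS* (positively regression dependent on $T$) if, for each $v\in T$, we have $\mathbb P(p_v\le t)\le t$, and $\mathbb P(p\in I\mid p_v\le t)$ is non-decreasing in $t$ for every measurable increasing set $I$. This is the usual sufficient condition for the validity of ARI.

**Theorem 3.** *Let $G$ be any graph. The clusters $S_1,\dots,S_K$ reported by Query 2 are disjoint supra-threshold clusters with $q(S_i)\ge\gamma$. If $\gamma$ is fixed and the $p$-values are PRDS, then*

$$\mathbb E\sum_{i=1}^K\bigl(1-\pi(S_i)\bigr)\le(1-\gamma)\,\alpha\,\frac{|T|}{m}. \tag{3}$$

*Equality holds if the $p$-values are independent and uniform on $T$.*

Since $q(S_i)\ge\gamma$, ARI's confidence statement still holds when $\gamma$ is chosen post hoc. For fixed $\gamma$, (3) adds that the expected *number* of reported clusters with TDP below $\gamma$ is at most $\alpha$. Integrating ARI's guarantee over confidence levels, in the manner of Su (2018), only bounds the expected maximum of the false discovery proportions by $\beta\log(e/\beta)$. Inequality (3) replaces the maximum by the sum and removes the logarithm.

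Each subtree $\mathcal F_v$ is a cluster with largest $p$-value $p_v$. By Theorem 3, Query 2 is therefore answered by descending from the roots of $\mathcal F$, and reporting $\mathcal F_v$ at the first vertex $v$ of each branch with $p_v\le\beta|\mathcal F_v|/m$. Given the forest, this takes $O(m)$ time and requires no TDP calculations.

### 3.4 Recovering the active regions

The *Hausdorff distance* between two voxel sets is the least $\rho$ such that each lies within distance $\rho$ of the other. For a box $B$, write $B_n=\{v\in V:v/n\in B\}$.

**Theorem 4.** *In the independent model, let $A$ be a finite union of disjoint closed boxes in $(0,1)^D$, and let $B$ be one of them, with volume $b>0$.*

*(a) Let $\beta<\theta_c$. With high probability, every cluster reported by Query 2 that meets $B_n$ lies within distance $C\log m$ of $B_n$. If moreover some $\theta$ satisfies*

$$F(\theta)>\theta_c\quad\text{and}\quad\theta<\beta b\,\Theta(F(\theta)), \tag{4}$$

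*then with high probability one of these clusters has Hausdorff distance at most $C\log m$ from $B_n$.*

*(b) With high probability, every supra-threshold cluster has Hausdorff distance at least $c\log m$ from $B_n$.*

The condition $\beta<\theta_c$ is automatic for $\alpha\le0.2$. Part (b) shows that even a user who knew $B$ could not pick a cluster from $\mathcal F$ with an error of smaller order.

## 4 Applications to Gaussian signals

We now take $F(t)=\Phi(\Phi^{-1}(t)+\mu)$ in the independent model. This corresponds to one-sided tests whose active $z$-scores have mean $\mu>0$.

### 4.1 Strong signal

Substituting $t=\Phi(-\mu/2)$ in (2) gives, for fixed $a$ and $\alpha$,

$$1-\gamma_c=O(e^{-\mu^2/8})\qquad(\mu\to\infty). \tag{5}$$

Every fixed $\gamma<1$ thus falls in the spanning phase once $\mu$ is large enough, for instance because more subjects have been scanned.

Moderate values of $\mu$ suffice. Let $a=\alpha=0.05$ and $\mu\ge4$. Then $F(\theta_c)\ge F(1/5)>0.999$, and counting closed circuits in a plane gives $1-\Theta(F(\theta_c))\le0.001+\sum_{k\ge4}k(0.008)^k<0.01$. Evaluating (2) yields Table 1.

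**Table 1.** Lower bounds on $\gamma_c$ for $a=\alpha=0.05$. The last column gives the highest benchmark of Chen et al. (2022) that the bound places in the spanning phase.

| $\mu$ | $t$ used in (2) | $\gamma_c$ exceeds | Benchmark |
|---|---|---|---|
| 4 | $\Phi(-3.5)$ | 0.59 | 40% (weak) |
| 5 | $\Phi(-3.7)$ | 0.85 | 70% (moderate) |
| 6 | $\Phi(-4.0)$ | 0.96 | 90% (strong) |

### 4.2 Many active regions

A user who sees a spanning cluster may respond by raising $\gamma$. This need not work. The spanning cluster pools the evidence of all active regions, so its bound can exceed that of every cluster covering a single region.

**Theorem 5.** *Fix $a,\gamma\in(0,1)$ and $\alpha\le0.2$. For every sufficiently large $\mu$ there is a finite union $A$ of disjoint boxes, of total volume $a$, for which the following hold with high probability in the Gaussian independent model.*

*(a) For each box $B$, Query 2 at threshold $\gamma$ reports a cluster within Hausdorff distance $C\log m$ of $B_n$.*

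*(b) At all TDP thresholds in $[0,1]$ simultaneously, every cluster reported by Query 1 has Hausdorff distance at least $cn$ from $B_n$ for every box $B$.*

## 5 Discussion

None of these results affects the validity of ARI: a spanning cluster has the stated TDP with the stated confidence. What fails is the step from high TDP to good localisation when clusters are made as large as the bound permits. Users of Query 1 may wish to inspect the CFT of each reported cluster. Query 2 keeps all reported $p$-values below $\alpha$. Its price is that its clusters are subsets of those of Query 1, and it can report nothing when Query 1 reports something.

Our geometric results are asymptotic. We have not analysed data, and we do not claim that the clusters tabulated by Chen et al. (2022) are spanning. The proof of Theorem 1 carries over, with different constants, to edge and vertex connectivity provided (P1)–(P4) hold for those lattices. For these connectivities and for smooth noise, the failure we have established is the weaker one of Theorem 2. It would be useful to know how large a smooth image must be before the spanning phase appears at commonly used values of $\gamma$.

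## Appendix

Lemmas 1–5 concern the independent model. We realise it with independent uniform variables $U_v$, setting $p_v=U_v$ outside $A_n$ and $p_v=F^{-1}(U_v)$ on $A_n$. Then

$$\{v:U_v\le\theta\}\subseteq\{v:p_v\le\theta\}\subseteq\{v:U_v\le F(\theta)\}.$$

By (P1) and a union bound, for fixed $u<\theta_c$ all components of $\{v\in V:U_v\le u\}$ have diameter at most $C\log m$ with high probability. Write $x(S)=|S\cap A_n|/m$ and $y(S)=|S\setminus A_n|/m$.

The first lemma is the fixed-design version of a result of Goeman et al. (2019).

**Lemma 1.** *$h/(\alpha m)\to\lambda$ in probability.*

*Proof.* An integer $i\ge1$ satisfies the condition defining $h$ exactly when

$$1-N_V(\alpha s)/m>(i/m)(1-s)\quad\text{for all }s\in\{1/i,2/i,\dots,1\}.$$

By the Glivenko–Cantelli theorem, $N_V/m\to\bar F$ uniformly. For $i=\lfloor(1-\varepsilon)\alpha\lambda m\rfloor$, the right-hand side is at most $(1-\varepsilon)(1-\bar F(\alpha s))$. Since $\bar F(\alpha)<1$, the condition then holds with high probability.

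Conversely, choose $s_0<1$ with $1-\bar F(\alpha s_0)<(\alpha\lambda+\varepsilon)(1-s_0)$. With high probability the condition fails at $s=(\lfloor s_0i\rfloor+1)/i$ for all $i\ge(\alpha\lambda+\varepsilon)m$. ∎

**Lemma 2.** *Let $\gamma\in(0,1)$ and $\varepsilon>0$ satisfy $F(2(1-\gamma)\varepsilon/\lambda)^\gamma\le1/100$, as holds for all small $\varepsilon$. With high probability, no cluster $S$ with $2\log m\le|S|\le\varepsilon m$ has $q(S)\ge\gamma$.*

*Proof.* If $q(S)\ge\gamma$, a maximising $j$ in the definition of $d(S)$ satisfies $j\le(1-\gamma)|S|+1$, and at least $\gamma|S|$ voxels of $S$ have $hp_v\le j\alpha$. By Lemma 1 we may assume $h\ge2\alpha\lambda m/3$. For large $m$, these voxels then have $p_v\le2(1-\gamma)\varepsilon/\lambda$.

A fixed set of size $s$ contains at least $\gamma s$ such $p$-values with probability at most $2^s100^{-s}$. As degrees are at most six, there are at most $m(6e)^s$ clusters of size $s$. The union bound is therefore at most $\sum_{s\ge2\log m}me^{-s}\to0$. ∎

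**Lemma 3.** *Fix $\varepsilon>0$ and $\theta_0\in(0,1]$. Then $q(S)-\Psi(x(S),y(S),\theta)\to0$ in probability, uniformly over $\theta\in\{\theta_0\}\cup\{p_w:w\in V\}$ and over $\theta$-supra-threshold clusters $S$ with $|S|\ge\varepsilon m$.*

*Proof.* Let $\theta=\theta_0$, or $\theta=p_w$ for a fixed $w$. Condition on $\theta$ and on the set $\{v:p_v\le\theta\}$, which determines the clusters. The $p$-values in this set, apart from $p_w$ in the second case, are independent. Their distribution function is $F(t)/F(\theta)$ on $A_n$ and $t/\theta$ elsewhere.

Apply the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) to the active and inactive parts of $S$. Except with probability $4e^{-2\sqrt m}$,

$$\sup_{0\le t\le\theta}\Bigl|N_S(t)-m\,x(S)\frac{F(t)}{F(\theta)}-m\,y(S)\frac t\theta\Bigr|\le2m^{3/4}+1.$$

There are at most $m+1$ thresholds, each with at most $m$ clusters. A union bound, (1) and Lemma 1 complete the proof. ∎

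We call the component in (P2), formed from the sites with $U_v\le u$, the *$u$-core* of the cube.

**Lemma 4.** *Let $u>\theta_c$, $\varepsilon\in(0,1/4)$ and $k=\lceil C\log m\rceil$ with $C$ large enough. With high probability, all cubes of side $k$ in $V$ have a $u$-core. Moreover, in every box $W\subseteq V$ with all sides longer than $k$, the cores of all such cubes in $W$ lie in one component of $\{v\in W:U_v\le u\}$.*

*Proof.* By a union bound, the event in (P2) holds with high probability for all cubes of side $k$ or $k+1$. Two cubes of side $k$ in $W$ that differ by a unit shift lie in a common cube of side $k+1$ in $W$. Their cores have at least $(1-\varepsilon)\Theta(u)k^D>\varepsilon\Theta(u)(k+1)^D$ sites, so both lie in its core. Any two cubes of side $k$ in $W$ are linked by such shifts. ∎

Let $S_\theta$ denote the largest $\theta$-supra-threshold cluster.

**Lemma 5.** *Fix $\theta>\theta_c$.*

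*(i) With high probability $S_\theta$ comes within distance $C\log m$ of every voxel. In probability, $x(S_\theta)\to x_\theta$ and $y(S_\theta)\to y_\theta$, and the second largest $\theta$-supra-threshold cluster has size $o(m)$.*

*(ii) Fix $\varepsilon,\delta>0$. With high probability, every supra-threshold cluster $S$ with $|S|\ge\varepsilon m$ has the following properties. If $\theta(S)\le\theta$, then $S\subseteq S_\theta$. Otherwise $S\supseteq S_\theta$ and $|x(S)-x_{\theta(S)}|+|y(S)-y_{\theta(S)}|\le\delta$.*

*Proof.* (i) Take $\varepsilon<\Theta(\theta)/4$ and apply Lemma 4 with $u=\theta$ and $u=F(\theta)$, using the same $k$. One $\theta$-supra-threshold cluster $S$ contains all $\theta$-cores, so it meets every cube of side $k$.

In a cube inside $A_n$, the $\theta$-core has more than $\varepsilon k^D$ sites and so lies in the $F(\theta)$-core. All voxels of that core have $p_v\le\theta$, so it is contained in $S$ too. Now tile $V$ by cubes of side $k$. All but $o(m)$ voxels lie in complete tiles that are wholly inside or wholly outside $A_n$. Hence

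$$x(S)\ge(1-\varepsilon)x_\theta-o(1),\qquad y(S)\ge(1-\varepsilon)y_\theta-o(1).$$

For an upper bound, let $Z_K$ count the voxels in $\theta$-supra-threshold clusters of size at least $K$. Let $\Theta_K(u)$ be the probability that the open component of the origin has size at least $K$. Whether a voxel is counted depends only on voxels within distance $K$, so Chebyshev's inequality gives

$$Z_K/m\to a\,\Theta_K(F(\theta))+(1-a)\,\Theta_K(\theta)$$

in probability. This limit decreases to $x_\theta+y_\theta$ as $K\to\infty$. Thus $S=S_\theta$ with high probability, and letting $\varepsilon\downarrow0$ proves the three limits.

(ii) By (P3), choose a grid $\theta=\theta_0<\dots<\theta_l=1$ along which $x_{\theta_i}+y_{\theta_i}$ has increments below $\min\{\varepsilon,\delta\}/2$. By (i), with high probability the $S_{\theta_i}$ are nested, and no other cluster at these thresholds has $\varepsilon m$ or more voxels. This settles the case $\theta(S)\le\theta$.

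If $\theta_{i-1}<\theta(S)\le\theta_i$, it likewise gives $S\subseteq S_{\theta_i}$. Since $|S_{\theta_i}\setminus S_{\theta_{i-1}}|<\varepsilon m$, the cluster $S$ meets $S_{\theta_{i-1}}$, and hence contains it. The two inclusions and (i) give the result. ∎

### Proof of Theorem 1

(a) Choose $\theta>\theta_c$ with $Q(\theta)>\gamma'$. By Lemmas 3 and 5(i), $q(S_\theta)\ge\gamma'$ with high probability. For every $\gamma\le\gamma'$, some reported cluster then contains $S_\theta$, and has the stated properties by Lemma 5(i).

Put $\gamma_0=\gamma'y_\theta/2$. Since $d(V)\ge d(S_\theta)$, we have $q(V)\ge\gamma_0$ with high probability, so only $V$ is reported when $\gamma\le\gamma_0$. When $\gamma_0<\gamma\le\gamma'$, any further reported cluster $S$ is disjoint from $S_\theta$ and has $q(S)\ge\gamma_0$. Take $\varepsilon$ from Lemma 2 for $\gamma_0$. Lemma 5(ii) gives $|S|<\varepsilon m$, and Lemma 2 then gives $|S|<2\log m$.

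(b) Take $\varepsilon$ from Lemma 2 for $\gamma'$, and fix $\gamma''\in(\gamma_c,\gamma')$. We claim that, for some small $\eta>0$, we have $\Psi(x,y,\theta)\le\gamma''$ whenever

$$|\theta-\theta_c|\le\eta,\quad x+y\ge\varepsilon,\quad 0\le x\le x_{\theta_c+\eta}+\eta,\quad 0\le y\le y_{\theta_c+\eta}+\eta.$$

If not, let $\eta\downarrow0$ and pass to a convergent sequence of counterexamples. By (P3), (P4) and the continuity of $\Psi$, there is an $x\in[\varepsilon,x_{\theta_c}]$ with $\Psi(x,0,\theta_c)\ge\gamma''$. But

$$\Psi(x,0,\theta_c)=\max_{0\le t\le\theta_c}\{F(t)/F(\theta_c)-\lambda t/x\}$$

is non-decreasing in $x$. It is therefore at most $\Psi(x_{\theta_c},0,\theta_c)=\lim_{\theta\downarrow\theta_c}Q(\theta)\le\gamma_c$, a contradiction.

The following statements hold with high probability for all supra-threshold clusters $S$ with $|S|\ge\varepsilon m$ at once.

- If $|\theta(S)-\theta_c|\le\eta$, then $S\subseteq S_{\theta_c+\eta}$ by Lemma 5(ii). The claim and Lemmas 3 and 5(i) give $q(S)<\gamma'$.
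- If $\theta(S)>\theta_c+\eta$, then Lemmas 3 and 5(ii), with $\delta$ small, and the uniform continuity of $\Psi$ on compact sets give $q(S)<Q(\theta(S))+\gamma'-\gamma_c\le\gamma'$.

By Lemma 2, every supra-threshold cluster with $q(S)\ge\gamma'$ therefore has $|S|<2\log m$ or $\theta(S)<\theta_c-\eta$. In the second case, (P1) shows that all components of $S\setminus A_n$ have diameter $O(\log m)$. In either case, if $S$ meets $A_n$, it lies within distance $C\log m$ of $A_n$. ∎

### Proof of Theorem 2

We choose a CFT at which noise paths of length $\eta n$ occur, but much longer ones do not. The block argument used for the latter is standard (Kesten, 1982).

Let $(U_v)$ be the stationary field, $L=\lceil\eta n\rceil$ and $\Lambda_L=\{-L,\dots,L\}^D$. Let $g(\theta)$ be the probability that a path in $\Lambda_{3L}$ with all $U_v\le\theta$ joins $\Lambda_L$ to the boundary of $\Lambda_{3L}$. Since the marginals are uniform, $g$ rises continuously from $0$ to $1$. Choose $\theta_n$ with

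$$g(\theta_n)=\delta:=(2\cdot3^D)^{-13^D}.$$

Any $2L$ distinct sites include at least $2L/(2\ell+1)^D$ at mutual distances above $\ell$. Counting self-avoiding paths gives

$$g(\theta)\le(2L+1)^D\,3^{2DL}\,\theta^{2L/(2\ell+1)^D},$$

so $\theta_n$ stays bounded away from zero. With high probability, $A_n$ is therefore contained in a $\theta_n$-supra-threshold cluster $S$. By (1), $d(S)\ge|A_n|-o(m)$ in probability. Choose $\kappa>0$, not depending on $\eta$, such that $\gamma$ times the volume of the $\kappa$-neighbourhood of $A$ is less than $a$. Then, up to an event of vanishing probability, $q(S)\ge\gamma$ whenever $S$ stays within distance $\kappa n$ of $A_n$.

*The cluster is unlikely to go further than $\kappa n$.* If it does, $V$ contains a path with all $U_v\le\theta_n$ whose ends are at least $\kappa n-1$ apart. Call $z\in\mathbb Z^D$ *bad* if the event defining $g(\theta_n)$, translated by $Lz$, occurs. For small $\eta$, the index $\lfloor v/L\rfloor$ of every site $v$ of the path is bad. Erasing loops gives a sequence of $K=\lfloor\kappa/(2\eta)\rfloor$ distinct bad indices, each at distance one from the next.

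At least $K/13^D$ of these indices are at mutual distances of seven or more, and their events are independent once $L>\ell$. The probability of such a sequence is thus at most

$$(1+1/\eta)^D\,3^{DK}\,\delta^{K/13^D}=(1+1/\eta)^D\,2^{-K}.$$

*The cluster is likely to go as far as $\eta n$.* A path in the definition of $g$ crosses one of $2D$ slabs congruent to $\{-3L,\dots,3L\}^{D-1}\times\{L,\dots,3L\}$ in its short direction. For some coordinate direction, such a slab is therefore crossed with probability at least $\delta/(2D)$.

Take a face of $A_n$ perpendicular to that direction. For small $\eta$, we can place at least $c/\eta$ translates of the slab in $V\setminus A_n$, at mutual distances above $\ell$, with every voxel of their bases adjacent to that face. Here $c$ depends only on $A$. A crossing of any of them belongs to $S$ and reaches distance $2L\ge\eta n$ from $A_n$. The probability that none is crossed is at most $(1-\delta/(2D))^{c/\eta}$.

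Both error bounds tend to zero with $\eta$. Outside these events, a reported cluster contains $S$ and has the required properties. ∎

### Proof of Theorem 3

The union of two overlapping self-consistent clusters is self-consistent, so the maximal ones are disjoint. A maximal one, $S$, contains every neighbour with $p$-value at most $t=\beta|S|/m$, since adding such a neighbour preserves self-consistency. It is therefore a $t$-supra-threshold cluster. By (1) and $h\le m$, we have $d(S)\ge|S|-ht/\alpha\ge\gamma|S|$.

For $v\in V$, replace $p_v$ by zero, and let $s_v\ge1$ be the size of the maximal self-consistent cluster that then contains $v$. Lowering $p$-values preserves self-consistency, so $s_v$ is non-increasing in every $p$-value.

If $v$ lies in a reported cluster $S$, then $|S|\le s_v$, and so $p_v\le\beta s_v/m$. Conversely, if $p_v\le\beta s_v/m$, the cluster defining $s_v$ is self-consistent for the original $p$-values. In that case $v$ is reported in a cluster of size exactly $s_v$. Hence

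$$\sum_{i=1}^K(1-\pi(S_i))=\sum_{v\in T}\frac{\mathbf 1\{p_v\le\beta s_v/m\}}{s_v}.$$

We finish with the telescoping argument of Benjamini and Yekutieli (2001), in the form given by Blanchard and Roquain (2008). Put $t_k=\beta k/m$, and omit those $k$ with $\mathbb P(p_v\le t_k)=0$. The term for $v\in T$ has expectation

$$\sum_{k=1}^m\frac{\mathbb P(p_v\le t_k,\ s_v=k)}k\le\frac\beta m\sum_{k=1}^m\bigl[\mathbb P(s_v\le k\mid p_v\le t_k)-\mathbb P(s_v\le k-1\mid p_v\le t_k)\bigr].$$

The event $\{s_v\le k\}$ is increasing, so PRDS gives $\mathbb P(s_v\le k\mid p_v\le t_k)\le\mathbb P(s_v\le k\mid p_v\le t_{k+1})$. The last sum is therefore at most one, which proves (3). If $p_v$ is uniform and independent of the other $p$-values, it is independent of $s_v$, and the expectation equals $\beta/m$. ∎

### Proof of Theorem 4

(a) Every reported cluster has $\theta(S)\le\beta<\theta_c$. By (P1), with high probability the components of its inactive part have diameter $O(\log m)$. Distinct boxes are at distance of order $n$, so the first claim follows.

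Under (4), apply Lemma 4 with $u=F(\theta)$ and $W=B_n$. It gives a cluster in $B_n$ with all $p$-values at most $\theta$ that contains the core of every cube of side $k$ in $B_n$. Its size is at least $((1-\varepsilon)b\,\Theta(F(\theta))-o(1))m$. For small $\varepsilon$ it is self-consistent by (4), so it lies in a reported cluster. That cluster comes within distance $k$ of every voxel of $B_n$.

(b) Fix $\theta_0>0$ with $F(\theta_0)<\theta_c$. By (P1), with high probability all clusters with $\theta(S)\le\theta_0$ have diameter $O(\log m)$, and hence Hausdorff distance of order $n$ from $B_n$.

Every other supra-threshold cluster is the $p_w$-supra-threshold cluster $S$ containing some voxel $w$ with $p_w>\theta_0$. Fix $w$ and condition on such a value of $p_w$. Call $v$ *open* if $p_v\le p_w$. The voxels other than $w$ are open independently, each with probability at least $\theta_0$.

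Let $\rho=\lceil c\log m\rceil$. Choose $M\ge c'n/\rho$ disjoint cubes of radius $\rho+1$, centred on a face of $B_n$ and not containing $w$, where $c'>0$ depends only on $B$. In each, mark a voxel at distance $\rho+1$ from $B_n$. If $S$ has Hausdorff distance at most $\rho$ from $B_n$, it meets all $M$ cubes but contains no marked voxel.

Explore $S$ from $w$, revealing one neighbour of its known part at a time. When a voxel of one of the cubes is about to be revealed and that cube is still untouched, reveal a whole shortest path within the cube from this voxel to the mark. For large $n$ the path has at most $9\rho$ voxels, none revealed before. With conditional probability at least $\theta_0^{9\rho}$ it is open, in which case the mark belongs to $S$.

The probability that $S$ meets all cubes and avoids all marks is thus at most $(1-\theta_0^{9\rho})^M$. For small $c$ and large $n$ we have $\theta_0^{9\rho}\ge n^{-1/2}$, and the bound is $o(1/m)$. A union bound over $w$ completes the proof. ∎

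### Proof of Theorem 5

Let $A$ consist of $r=\lceil e^{0.45\mu^2}\rceil$ disjoint closed boxes in $(0,1)^D$, each of volume $b=a/r$. Recall that $\Phi^{-1}(t)\sim-\sqrt{2\log(1/t)}$ as $t\downarrow0$. Hence, if $t=e^{-(\kappa+o(1))\mu^2}$ as $\mu\to\infty$, then $F(t)\to1$ for $0<\kappa<1/2$ and $F(t)\to0$ for $\kappa>1/2$.

(a) Take $\theta=\beta b/2$, which corresponds to $\kappa=0.45$. Then $\Theta(F(\theta))\to1$, so (4) holds for large $\mu$, and Theorem 4(a) applies to each box.

(b) Put $\gamma'=1-e^{-\mu^2/9}$. By (5), $\gamma'<\gamma_c$ for large $\mu$. The condition of Lemma 2 also holds for $\gamma'$ and $\varepsilon=2b$ when $\mu$ is large, because $\lambda$ is bounded away from zero and $0.45+1/9>1/2$.

Fix such a $\mu$ and let $n\to\infty$. At thresholds up to $\gamma'$, Theorem 1(a) shows that each reported cluster is spanning or has fewer than $2\log m$ voxels. At higher thresholds, Lemma 2 shows that each has fewer than $2\log m$ or more than $2bm$ voxels. A cluster of any of these kinds has Hausdorff distance at least $cn$ from $B_n$ for every box $B$. ∎
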